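# No memory without response: the spherical mixed $p$-spin model prepared above the mode-coupling temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work indicates that the spherical mixed $p$-spin model, quenched from a temperature $T$ slightly above $T_{\rm MCT}$, keeps a finite overlap with its initial configuration. We ask whether it can do so while forgetting the perturbations applied at finite times, as the theory of aging assumes. We prove, from the mean-field equations and without any ansatz, that it cannot. The result holds for every finite mixture without field, every finite $T>T_{\rm MCT}$ and every continuous schedule of the bath temperature, gradient descent included. The correlation $C(t,0)$ vanishes at large times if and only if the response $R(t,0)$ does. In the absence of two-body interactions, $R(t,0)\le C(t,0)\le K_\delta R(t,0)^{1-\delta}$ at all times, for every $\delta>0$. Weak ergodicity breaking and weak long-term memory are therefore the same property above $T_{\rm MCT}$, while below $T_{\rm MCT}$ they differ. If the overlap persists, a field applied at any age leaves a permanent linear response. Hence no aging solution with weak long-term memory can describe persistent overlap above $T_{\rm MCT}$, whatever its number of effective temperatures. We do not prove that the overlap persists.

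## I. Introduction

There are two ways of asking whether a glass remembers its past. One can compare its present configuration with an old one, which gives the correlation $C(t,s)$. Or one can apply a small field for a while and look for its trace much later, which gives the response $R(t,s)$. The mean-field theory of aging [1, 2] makes one hypothesis about each:

1. *Weak ergodicity breaking* (WEB): $C(t,s)\to0$ as $t\to\infty$, for every fixed $s$.
2. *Weak long-term memory* (WLTM): $\int_0^sR(t,u)\,du\to0$ as $t\to\infty$, for every fixed $s$.

The second hypothesis decouples the long-time equations from the initial transient, and so makes them solvable. The two are distinct: a system equilibrated inside a metastable state satisfies WLTM but not WEB.

Folena, Franz and Ricci-Tersenghi [3] found evidence that WEB fails for gradient descent in the spherical mixed $p$-spin model, when the initial temperature is below an onset temperature $T_{\rm onset}>T_{\rm MCT}$. Integrations to much longer times [4, 5] support this finding (see [6] for random initial conditions). No asymptotic solution is known in this regime.

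The natural attempt is to give up WEB and keep WLTM [7]. With one effective temperature this gives no solution with memory above $T_{\rm MCT}$, and a search with several effective temperatures also failed [3]. On numerical grounds, Ref. [4] relates the difficulty to the early dynamics and to a non-monotonic effective temperature. The recent classification of aging solutions [8] covers random initial conditions and leaves thermalized ones open. Rigorous results for thermalized initial conditions concern bounded times and stationary solutions [9].

Our question comes from a side remark in Appendix C of [3]. For a random initial condition one has $R(t,0)=C(t,0)$ [10]. At inverse temperature $\beta$ this becomes

$$R(t,0)=C(t,0)-\beta\int_0^tR(t,s)f'(C(s,0))\,ds ,\tag{1}$$

where $f$ is the covariance function of the model. The authors observed that the two terms on the right nearly cancel, the more so the colder the initial state. They noted that (1) leaves room for a finite overlap with a vanishing response. *Can the cancellation be complete?*

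We show that above $T_{\rm MCT}$ it cannot, and that below $T_{\rm MCT}$ it can. The answer follows from an inequality between $C(t,0)$ and $R(t,0)$ whose constants do not depend on $t$. To our knowledge, no lower bound of this kind on the response was available at finite initial temperature.

Section II recalls the equations. Section III contains the inequality and its consequences. In Sec. IV we bound the share of the overlap that is carried by the response to early times. Section V gives a counterpart for inherent structures at finite size, and Sec. VI discusses the results. The technical estimates are proved in three appendices.

## II. Model and dynamical equations

The Hamiltonian is a centered Gaussian function on the sphere $\sum_i\sigma_i^2=N$, with covariance $Nf(\sigma\cdot\tau/N)$, where

$$f(q)=\tfrac12\sum_{p=2}^Pa_pq^p,\qquad a_p\ge0,\quad a_P>0 .$$

The initial configuration is thermalized at $T=1/\beta\in(0,\infty)$. It then follows Langevin dynamics with a bath temperature $T_f(t)\ge0$, which may be any continuous function. Gradient descent is the case $T_f=0$. With $\Gamma(t,s)=f''(C(t,s))R(t,s)$, the mean-field equations [3, 11] read, for $t\ge t'$,

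$$
\begin{aligned}
\partial_tC(t,t')&=-\mu(t)C(t,t')+\int_0^t\Gamma(t,s)C(s,t')\,ds\\
&\quad+\int_0^{t'}f'(C(t,s))R(t',s)\,ds+\beta f'(C(t,0))C(t',0),\\
\partial_tR(t,t')&=-\mu(t)R(t,t')+\int_{t'}^t\Gamma(t,s)R(s,t')\,ds,\\
\mu(t)&=T_f(t)+\int_0^t\big[\Gamma(t,s)C(t,s)+f'(C(t,s))R(t,s)\big]ds\\
&\quad+\beta f'(C(t,0))C(t,0).
\end{aligned}\tag{2}
$$

Here $C$ is symmetric, $C(t,t)=R(t,t)=1$, and $R(t,t')=0$ for $t<t'$. For constant $T_f$ and $T$ above the static transition, these equations are derived rigorously in [9], with $T_f=0$ obtained as a limit. Sections III and IV apply to any solution of (2) that is continuous on $0\le t'\le t<\infty$.

The mode-coupling temperature and the marginal radial reaction are given by

$$T_{\rm MCT}^2=\sup_{0<q<1}\frac{(1-q)f'(q)}q,\qquad \mu_{mg}=2\sqrt{f''(1)} .\tag{3}$$

We write

$$m(t)=C(t,0),\quad r(t)=R(t,0),\quad G(t,s)=e^{-\int_s^t\mu},\quad(\mathcal Rg)(t)=\int_0^tR(t,s)g(s)\,ds .$$

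The kernel $g(t)g(t')$ is denoted by $g\otimes g$. The relation $D\succeq D'$ means that the kernel $D-D'$ is positive semidefinite. The signs $\le$ and $\ge$, and expressions such as $f'(D)$, are meant pointwise.

**Lemma 1.** *One has*

$$m=r+\beta\,\mathcal Rf'(m),\tag{4}$$

$$C=m\otimes m+\mathcal Rf'(C)\mathcal R^\top+B,\qquad B(t,t')=2\int_0^\infty T_f(s)R(t,s)R(t',s)\,ds .\tag{5}$$

*Moreover $0<C\le1$, $C\succeq0$, and for $t\ge s$*

$$G(t,s)\le R(t,s)\le G(t,s)\,S(t-s),\tag{6}$$

*where $S(t)$ is the mean of $e^{\lambda t}$ under the semicircle law on $[-\mu_{mg},\mu_{mg}]$.*

Equation (4) is (1), and the other statements are standard in kind [12, 13]. Appendix A proves them in the present setting. By (2) and (6), $\mu\ge T_f\ge0$, and $\bar\mu=\max_{[0,1]}\mu$ is bounded in terms of $f$, $T$ and $\max_{[0,1]}T_f$.

## III. Memory in the overlap and memory in the response

Define

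$$x_0=1,\qquad x_{n+1}=\frac{\beta^2f'(x_n)}{1+\beta^2f'(x_n)} .\tag{7}$$

This is the usual iteration for the plateau of mode-coupling theory [14]. It decreases to the largest root $q_1\in[0,1)$ of $\beta^2f'(q)(1-q)=q$. This root is zero for $T>T_{\rm MCT}$ and positive for $T<T_{\rm MCT}$.

**Theorem 1.** *For every $T\in(0,\infty)$ there is a constant $K$, depending only on $f$, $T$ and $\max_{[0,1]}T_f$, such that for all $t\ge0$ and $n\ge1$*

$$r(t)\le m(t)\le\sqrt{x_n}+KnP^n\,r(t)^{1/n}\,m(t)^{1-1/n}.\tag{8}$$

The constant does not depend on what the bath does after the first unit of time. The main consequences are the following.

**Theorem 2.** *Let $T_{\rm MCT}<T<\infty$.*

*(a) For all $t$, $R(t,0)\ge\exp[-K'\log^2(e/C(t,0))]$. If $a_2=0$, then for every $\delta>0$ and all $t$*

$$R(t,0)\le C(t,0)\le K_\delta\,R(t,0)^{1-\delta}.\tag{9}$$

*The constants depend on $\delta$ and on the same data as $K$. They can be taken locally uniform in $T$.*

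*(b) WEB and WLTM are equivalent. More precisely, along any sequence $t_k\to\infty$, if one of the quantities $C(t_k,s)$ with $s\ge0$, $\int_0^sR(t_k,u)\,du$ with $s>0$, or $R(t_k,0)$ tends to zero, then all of them do.*

*(c) If $\liminf_{t\to\infty}C(t,0)>0$, then $\liminf_{t\to\infty}R(t,s)>0$ for every $s\ge0$, and*

$$\int_0^t\big(\mu_{mg}-\mu(s)\big)\,ds\ge\tfrac32\log t-O(1).\tag{10}$$

The proof of Theorem 1 uses the positivity-preserving operator

$$Mg=\beta\,\mathcal R\big(f''(m)\,g\big).$$

Since $qf''(q)\le Pf'(q)$, Eq. (4) gives

$$Mm\le Pm .\tag{11}$$

This is not a contraction estimate, so iterating (4) does not suffice. We split $m$ into a part that the spherical constraint forces to be small and a part made of the iterates $M^jr$. The following lemma, proved in Appendix B, controls the iterates by the response at the same time $t$.

**Lemma 2.** *There are $h_0\in(0,1]$ and $K_1\ge1$, depending continuously on $T$ and $\bar\mu$ at fixed $f$, such that for $0<h\le h_0$ and $j\ge1$*

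$$M^jr\le j!\,(K_1/h)^j\,r+K_1P^jh\,m .$$

*Proof of Theorem 1.* The bound $r\le m$ follows from (4). For the other bound, set

$$g_0=m,\qquad g_{n+1}=x_{n+1}m+(1-x_{n+1})\,\beta\,\mathcal Rf'(g_n).$$

*Step 1.* We claim that

$$C\succeq g_n\otimes g_n/x_n .\tag{12}$$

The idea is borrowed from inference, where recursions like (7) bound the overlap that a first-order algorithm can reach with a planted signal [15].

For $n=0$, (12) follows from (5). Assume it for $n$, and write $f'(q)=\sum_jc_jq^j$. The Schur product theorem and then the Cauchy–Schwarz inequality give

$$f'(C)\succeq\sum_jc_jx_n^{-j}\,g_n^j\otimes g_n^j\succeq\frac{f'(g_n)\otimes f'(g_n)}{f'(x_n)} .$$

Put $b=\beta\mathcal Rf'(g_n)$ and $y=\beta^2f'(x_n)$. By (5) and Cauchy–Schwarz again,

$$C\succeq m\otimes m+\frac{b\otimes b}y\succeq\frac{g_{n+1}\otimes g_{n+1}}{x_{n+1}^2+(1-x_{n+1})^2y}.$$

The last denominator equals $x_{n+1}$, because $(1-x_{n+1})y=x_{n+1}$. This proves (12). Since $C(t,t)=1$, we obtain $g_n\le\sqrt{x_n}$.

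*Step 2.* By (4) and induction, $0\le g_n\le m$. The differences $d_n=m-g_n$ satisfy $d_0=0$ and, by convexity of $f'$,

$$d_{n+1}=(1-x_{n+1})\big[r+\beta\mathcal R\big(f'(m)-f'(g_n)\big)\big]\le r+Md_n .$$

Lemma 2 then gives, for every $h\le h_0$,

$$d_n\le\sum_{j=0}^{n-1}M^jr\le n!\,(K_1/h)^{n-1}r+K_1P^nh\,m .\tag{13}$$

*Step 3.* Fix $t$ and let $\epsilon=(r(t)/m(t))^{1/n}$. If $K_1n\epsilon\le h_0$, take $h=K_1n\epsilon$ in (13). Since $n!\le n^{n-1}$, we get

$$d_n(t)\le(1+K_1^2nP^n)\,\epsilon\,m(t).$$

Otherwise $d_n(t)\le m(t)\le(K_1n/h_0)\,\epsilon\,m(t)$. In both cases (8) follows from $m=g_n+d_n$. ∎

*Proof of Theorem 2(a).* Let $\theta=(T_{\rm MCT}/T)^2<1$. By (3) and (7), for $n\ge1$,

$$\frac{x_{n+1}}{1-x_{n+1}}=\beta^2f'(x_n)\le\theta\,\frac{x_n}{1-x_n},$$

so $x_n\le\beta^2f'(1)\theta^{n-1}$. Given $t$, let $n\ge1$ be the first index with $\sqrt{x_n}\le m(t)/2$. Then (8) yields

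$$r(t)\ge m(t)\,(2KnP^n)^{-n}\ge m(t)\,e^{-K_2n^2}.$$

The first claim follows because $n=O(\log(e/m(t)))$.

If $a_2=0$, we also have $x_{n+1}\le\beta^2f'(1)x_n^2$. Thus $x_n$ decays doubly exponentially and $n=O(1+\log\log(e/m(t)))$. It follows that $e^{K_2n^2}=O(m(t)^{-\delta})$, which gives (9). All constants are locally uniform in $T>T_{\rm MCT}$. ∎

Parts (b) and (c) are proved in Appendix C.

The threshold $T_{\rm MCT}$ in Theorem 2 cannot be lowered. By [12, Prop. 1.4], restated in [9, Sec. 1.2], the equation

$$c'(t)=-Tc(t)-\beta\int_0^tf'(c(t-s))\,c'(s)\,ds,\qquad c(0)=1,$$

has a decreasing $C^1$ solution with limit $q_1$. Substitution shows that $C=c(t-t')$, $R=-\beta c'(t-t')$ and $\mu=T+\beta f'(1)$ solve (2) with $T_f=T$. For $T<T_{\rm MCT}$ this solution has $C(t,0)\to q_1>0$, whereas

$$\int_0^sR(t,u)\,du=\beta\,[c(t-s)-c(t)]\to0 .$$

## IV. The share of the overlap carried by early times

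The constants of Sec. III are far from optimal. When the overlap converges, there is a simple explicit bound. Equation (4) writes $m(t)$ as a sum of positive contributions from all past times. The part due to times that stay finite as $t\to\infty$ is

$$\Pi=\lim_{\tau\to\infty}\limsup_{t\to\infty}\Big[r(t)+\beta\int_0^\tau R(t,s)f'(m(s))\,ds\Big].$$

It vanishes under WLTM, at any temperature (Appendix C). For $0<q\le1$ define

$$T_*(q)=\frac{f'(q)}q\,\max_{q^2\le x\le1}\sqrt{\frac{x-q^2}{f'(x)}} .\tag{14}$$

**Theorem 3.** *Let $T\in(0,\infty)$ and suppose that $C(t,0)\to q_{12}>0$. Then*

$$\frac\Pi{q_{12}}\ge1-\frac{T_*(q_{12})}T\ge1-\frac{T_{\rm MCT}}T .$$

*Proof.* Set

$$\chi_\tau=\liminf_{t\to\infty}\int_\tau^tR(t,s)\,ds,\qquad c_\tau=\inf_{s,s'\ge\tau}C(s,s').$$

Since $\inf m>0$, Eq. (4) shows that $\chi_\tau$ is finite. As $\tau\to\infty$, $\chi_\tau$ decreases to a limit $\chi$ and $c_\tau$ increases to a limit $x\le1$.

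All terms in (5) are nonnegative. Keeping only times $s,s'\ge\tau$ in the double integral and letting $t,t'\to\infty$ gives $x\ge q_{12}^2+f'(c_\tau)\chi_\tau^2$. Hence $x\ge q_{12}^2+f'(x)\chi^2$, and so $\chi f'(q_{12})\le q_{12}T_*(q_{12})$. On the other hand, (4) gives $\Pi=q_{12}-\beta\chi f'(q_{12})$. This proves the first inequality.

For the second, put $z=q^2/x$ in (14). By Cauchy–Schwarz, $f'(q)^2\le f'(x)f'(z)$. Therefore

$$\frac{f'(q)^2(x-q^2)}{q^2f'(x)}\le\frac{(1-z)f'(z)}z\le T_{\rm MCT}^2 .\qquad∎$$

For $q^2\ge1-f'(1)/f''(1)$ the maximum in (14) is at $x=1$. The relation $T=T_*(q_{12})$ is then exactly the state-following solution of [3, App. D], so the bound vanishes on that branch, as it should.

For the model $f=\frac12(q^3+q^4)$, the inequality $f'(x)\ge\frac32x^2$ gives

$$T_*(q)\le\frac{3/2+2q}{\sqrt6}\longrightarrow0.612\qquad(q\to0).$$

According to the numerical solution of [4], $q_{12}$ vanishes continuously at $T_{\rm onset}\approx1.04\,T_{\rm MCT}\approx0.84$. If so, just below the onset $\Pi$ is more than a quarter of $q_{12}$.

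## V. Extending the result to inherent structures at finite size

Simulations of inherent structures [16] take $t\to\infty$ before $N\to\infty$, and (2) need not describe them. A counterpart of our result holds in that order of limits, for a field applied just *before* the quench. It uses only reversibility.

Let $H$ be any smooth function on the sphere, and let $F$ be any measurable map of the sphere to itself. The main example is the map sending a configuration to its inherent structure. Let $q_F=N^{-1}\langle F(\sigma)\cdot\sigma\rangle$, with the Gibbs average at temperature $T$, and let $c_N(u)$ be the equilibrium Langevin correlation.

Starting from equilibrium, evolve for a time $u$ at temperature $T$ with the energy $H-\varepsilon\cdot\sigma$, and then apply $F$. The remanent susceptibility is

$$\chi_F(u)=\frac1N\sum_i\frac{\partial\,\mathbb EF_i}{\partial\varepsilon_i}\bigg|_{\varepsilon=0}.$$

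**Proposition 4.** *For every $N$ and all $0<w<U$,*

$$\max_{0\le u\le w}|\chi_F(u)|\ge2\beta\left(\frac{q_F-\sqrt{c_N(2U)}}2\right)_+^{\pi U/(2w)} .$$

*Proof.* Let $L\le0$ be the self-adjoint Langevin generator, and set $\phi(z)=N^{-1}\sum_i\langle F_i\,e^{zL}\sigma_i\rangle$. The fluctuation-dissipation theorem gives $\chi_F(u)=\beta[\phi(0)-\phi(u)]$.

By the spectral theorem and Cauchy–Schwarz, $\phi$ is analytic with $|\phi|\le1$ on $\operatorname{Re}z>0$, and $|\phi(U)|\le\sqrt{c_N(2U)}$. Thus $\psi=(\phi(0)-\phi)/2$ satisfies

$$|\psi|\le1,\qquad\psi(U)\ge\tfrac12\big(q_F-\sqrt{c_N(2U)}\big).$$

Remove the slit $(0,w]$ from the half-plane. The two-constants theorem [17, Sec. 4.3] gives $|\psi(U)|\le(\max_{[0,w]}|\psi|)^\omega$, where $\omega$ is the harmonic measure of the slit seen from $U$. The map $z\mapsto\sqrt{z^2-w^2}$ sends the slit domain onto the half-plane and the slit onto $[-iw,iw]$. Hence $\omega=\frac2\pi\arcsin(w/U)\ge2w/(\pi U)$, and the claim follows. ∎

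Suppose that the liquid decorrelates on a time independent of $N$ and that $q_F$ stays bounded away from zero. Then pulses shorter than any given $w$ magnetize the inherent structure, with a susceptibility bounded away from zero as $N\to\infty$. This argument gives no information on fields applied after the quench, which are the subject of WLTM and of Theorem 2.

## VI. Discussion and perspectives

Although the energy curves of [3] show no feature at $T_{\rm MCT}$, this temperature has an exact meaning out of equilibrium. It is the upper limit of the preparation temperatures from which some thermal protocol can retain the configuration while forgetting the perturbations.

This explains why no asymptotic solution with memory was found above $T_{\rm MCT}$. Neither more effective temperatures nor a non-monotonic one can help, as long as the response to finite times is discarded. A theory of the onset phase has to keep the large-$t$ profile of $R(t,s)$ among its unknowns, and by Theorem 2(c) that profile is positive at every $s$.

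Three consequences for $T>T_{\rm MCT}$ can be checked with the integrators of [4, 5].

- When $a_2=0$ and $C(t,0)$ decays as a power of $t$, $R(t,0)$ decays with the same exponent.
- When $a_2=0$ and the limiting overlap vanishes as a power of $T_{\rm onset}-T$, with $T_{\rm onset}>T_{\rm MCT}$, the limiting response vanishes with the same critical exponent. This follows from the local uniformity in (9).
- When the overlap persists, (10) gives $\limsup_{t\to\infty}t\,(\mu_{mg}-\mu(t))\ge3/2$. This limits the speed at which gradient descent can approach marginality.

The evidence that the overlap does persist at some $T>T_{\rm MCT}$ remains numerical, and a proof is the main open problem. We also do not know whether (9) holds with $\delta=0$.

## Appendix A: Integral equations and positivity

We prove Lemma 1. Regard $\mu$ and $\Gamma$ as given. By the equation for $R$, for piecewise continuous $g$ the unique solution of

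$$\dot y(t)=-\mu(t)y(t)+\int_0^t\Gamma(t,s)y(s)\,ds+g(t)\tag{A1}$$

is $y=y(0)\,r+\mathcal Rg$. The equation for $C$ at $t'=0$ is (A1) with $g=\beta f'(m)$, which proves (4).

Let $\tilde C$ be the right side of (5). By (4), $\tilde C(\cdot,t')$ solves (A1) with

$$g(t)=\beta f'(m(t))m(t')+\int_0^{t'}f'(C(t,s))R(t',s)\,ds+2T_f(t)R(t',t).$$

The last term vanishes for $t>t'$. So in that region the symmetric kernel $Z=\tilde C-C$ solves (A1) with $g=0$. On the diagonal we add the two one-sided derivatives of $\tilde C$ and use the equation for $\mu$, obtaining

$$\frac d{dt}Z(t,t)=-2\mu(t)Z(t,t)+2\int_0^t\Gamma(t,s)Z(s,t)\,ds .$$

Since $Z(0,0)=0$, Gronwall's lemma applied to $\sup_{[0,t]^2}|Z|$ gives $Z=0$. This is (5).

In terms of products of Volterra kernels, the equation for $R$ reads $R=G+G\Gamma R$. Its Neumann series converges on bounded intervals, so that also

$$R=G+R\Gamma G .\tag{A2}$$

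Suppose that $\tau$ is the first time at which $C(\tau,t')$ or $R(\tau,t')$ vanishes for some $t'\le\tau$. Up to that time $\Gamma\ge0$, so $R\ge G>0$. Then (4) gives $m>0$, and (5) gives $C\ge m\otimes m>0$. This is a contradiction, so these inequalities hold at all times.

Keeping $m$ and $R$ fixed, define

$$C_0=0,\qquad C_{k+1}=m\otimes m+\mathcal Rf'(C_k)\mathcal R^\top+B .\tag{A3}$$

By induction $0\le C_k\le C$. On a bounded square, $(C-C_{k+1})(t,t')$ is at most a constant times $\int_0^t\int_0^{t'}(C-C_k)$, so $C_k\to C$.

By the Schur product theorem, $D\succeq D'\succeq0$ implies $f'(D)\succeq f'(D')\succeq0$. Hence $C_{k+1}\succeq C_k$, and

$$C\succeq C_k\succeq0 .\tag{A4}$$

Together with $C(t,t)=1$, this gives $C\le1$.

Finally, $\hat R=R/G$ obeys

$$\partial_t\hat R(t,t')=\int_{t'}^tf''(C(t,s))\hat R(t,s)\hat R(s,t')\,ds ,$$

while $S'=f''(1)\,S*S$ and $S(0)=1$, by the Catalan recursion for the semicircle moments. Since $f''(C)\le f''(1)$, Gronwall's lemma applied to $(\hat R(t,t')-S(t-t'))_+$ gives the upper bound in (6), as in [13]. ∎

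## Appendix B: Response to early times

We prove Lemma 2. For $s\ge0$ set

$$r_s(t)=G(s,0)R(t,s),\qquad M_sg=\beta\,\mathcal R\big(f''(C(\cdot,s))\,g\big),$$

so that $r_0=r$ and $M_0=M$. Inequalities between operators are meant on nonnegative functions.

Multiplying (A2) by $G(s,0)$ gives

$$r_s=G(\cdot,0)\mathbf 1_{[s,\infty)}+T\int_s^\infty M_ur_u\,du .$$

Hence, for $s\le v$,

$$r_s=r_v+G(\cdot,0)\,\mathbf 1_{[s,v)}+T\int_s^vM_ur_u\,du .\tag{B1}$$

In particular $r_s$ is nonincreasing in $s$, and

$$R(t,s)\le r(t)/G(s,0).\tag{B2}$$

*Lower bound on $M_u$.* We have $C(t,u)\ge m(u)m(t)\ge G(u,0)m(t)$, so $M_u\ge G(u,0)^PM$. Inserting this in (B1) and iterating gives, for $s\le v$ and $j\ge0$,

$$r_s\ge\frac{\big[T\,G(v,0)^P(v-s)\big]^j}{j!}\,M^jr_v .\tag{B3}$$

*Upper bound on $M_u$.* Fix $s$ and let $\Lambda=1/G(s,0)$. Suppose that $C_k(t,u)\le A\,m(t)$ for all $t\ge0$ and $u\le s$, with $A\ge1$. By (4),

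$$\mathcal Rf'(C_k(\cdot,u))\le A^P\,\mathcal Rf'(m)\le A^PT\,m .$$

Using this, (B2) and $r\le m\le1$ in (A3), we find for all $t\ge0$ and $u\le s$

$$C_{k+1}(t,u)\le\Big[1+s\Lambda\Big(A^PT+2\Lambda\max_{[0,s]}T_f\Big)\Big]m(t).\tag{B4}$$

Choose $h_0\le1$ with $h_0e^{\bar\mu}(2^PT+2\bar\mu e^{\bar\mu})\le1$. For $s=h_0$ the value $A=2$ then propagates to all $k$. Thus $C(t,u)\le2m(t)$ and $M_u\le2^PM$ for $u\le h_0$.

Since $r_u\le m$, Eqs. (B1) and (11) now give, for $h\le h_0$,

$$0\le r-r_h\le\mathbf 1_{[0,h)}+2^PPT\,h\,m .\tag{B5}$$

*Conclusion.* Write $M^jr=M^jr_h+M^j(r-r_h)$. By (B3) with $s=0$ and $v=h$,

$$M^jr_h\le j!\,(\beta e^{P\bar\mu}/h)^j\,r .$$

By (B2), $M\mathbf 1_{[0,h)}\le\beta f''(1)e^{\bar\mu}h\,m$. So (B5) and (11) give, for $j\ge1$,

$$M^j(r-r_h)\le\big[\beta f''(1)e^{\bar\mu}+2^PPT\big]P^jh\,m .$$

Adding the last two bounds proves the lemma. ∎

## Appendix C: From the initial time to any waiting time

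*Proof of Theorem 2(b).* By part (a) and $r\le m$, we have $m(t_k)\to0$ if and only if $r(t_k)\to0$. The remaining steps hold at every $T\in(0,\infty)$.

Fix $s$. Iterating (B4) gives finite constants $A_l$ with $C_l(t,s)\le A_l\,m(t)$ for all $t$. The kernel $C-C_l$ is positive semidefinite by (A4), and its diagonal is at most one. Therefore

$$m(s)m(t)\le C(t,s)\le A_l\,m(t)+\sqrt{1-C_l(s,s)} .$$

The last term tends to zero as $l\to\infty$. So $C(t_k,s)\to0$ if and only if $m(t_k)\to0$.

For $s>0$, $0<h\le\min(s,h_0)$ and $t\ge s$, Eqs. (B5) and (B2) give

$$h\,\big[r(t)-2^PPT\,h\big]\le h\,r_h(t)\le\int_0^sR(t,u)\,du\le\frac{s\,r(t)}{G(s,0)} .$$

Since $h$ can be arbitrarily small, the integral tends to zero along $t_k$ if and only if $r(t_k)$ does. ∎

*Proof of Theorem 2(c).* The function $m$ is positive and continuous, so $m_*=\inf m>0$. Part (a) then gives $\inf r>0$. Equation (10) follows from (6) and $S(t)=O(t^{-3/2}e^{\mu_{mg}t})$.

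Suppose that $R(t_k,s_0)\to0$ for some $s_0$ and some $t_k\to\infty$. Put $v=s_0+1$, and for $0\le s\le v$ define

$$b_j(s)=\limsup_{k\to\infty}\,(M^jr_s)(t_k)\quad(j\ge0),\qquad b_{-1}=0 .$$

These functions are nonincreasing in $s$. We have $b_j\le P^j$ by (11), and $b_j(v)=0$ for all $j$ by (B3).

Since $C(t,u)\le m(t)/m_*$, we have $M_u\le m_*^{-P}M$ for every $u$. Also $\mathbf 1_{[s,v)}(t_k)=0$ for large $k$, and for $j\ge1$

$$M^j\mathbf 1_{[s,v)}\le\frac{\beta f''(1)}{G(v,0)}\int_s^vM^{j-1}r_u\,du .$$

Apply $M^j$ to (B1), evaluate at $t_k$, and use Fatou's lemma for bounded functions. This gives

$$b_j(s)\le K_3\int_s^v\big[b_{j-1}(u)+b_{j+1}(u)\big]\,du ,$$

with $K_3$ independent of $j$ and $s$.

The bounded function $b=\sup_jP^{-j}b_j$ therefore satisfies $b(s)\le2PK_3\int_s^vb$, and it vanishes by Gronwall's lemma. In particular $r(t_k)\to0$, which contradicts $\inf r>0$. ∎
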